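\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\title{Approximating CVaR with Few Second-Order Cones\\ when Asset Returns Follow a Normal Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many second-order cones are needed to approximate the $\alpha$-level Conditional Value-at-Risk (CVaR) of a portfolio when returns follow a mixture of $m$ normal distributions. Kocuk and Cornu\'ejols use one cone per component and prove an approximation factor of $m$. We first show that $O(m\sqrt{\log(1/(\alpha\epsilon))})$ additional three-dimensional cones reduce this factor to $1+\epsilon$, with a constant independent of the data. We then show that the components can share cones. For portfolios whose return components are on a common scale, $O(m\log\log(1/\epsilon))$ additional cones give accuracy $\epsilon$ once $m\ge\log^2(1/\epsilon)$. Finally, we prove a matching lower bound of $\Omega(m\log\log(1/\epsilon))$, which holds for every second-order cone formulation and every $m\ge2$.
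\end{abstract}

\section{Introduction}

A standard task in portfolio construction is the following: given $n$ assets with random return vector $r$, find weights that solve
\begin{equation}\label{eq:problem}
\min_{x\in\Delta_n}\ \CVaR_\alpha(r^Tx),\qquad \Delta_n:=\Big\{x\in\R^n_+:\ \sum_{j=1}^nx_j=1\Big\}.
\end{equation}
For normal returns, \eqref{eq:problem} is a second-order cone program (SOCP). A mixture of $m$ normals describes market regimes and heavy left tails better, but its CVaR has no closed form.

One approach is to treat \eqref{eq:problem} as a general smooth convex program, as in Kocuk and Cornu\'ejols (2017) and Hu, Li, Zhu and Zhang (2026). The latter paper includes Gaussian kernel densities, where $m$ is the sample size. A second approach is to change the risk measure. For instance, Luxenberg and Boyd (2022) minimize the entropic value-at-risk of a normal mixture exactly.

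The third approach, which we follow, is to approximate CVaR within the SOCP class. For $\alpha$ below all mixture weights $\rho_i$, Kocuk and Cornu\'ejols (2017, Proposition 5) show that the sum of the component CVaRs at levels $\alpha/\rho_i$ overestimates the true value by a factor of at most $2$ for two components, and at most $m$ in general. Arabac{\i} and Kocuk (2022) give conic formulations of robust mixture models. Arbitrary accuracy can be obtained from the piecewise linear bounds on the normal loss function due to Rossi, Tarim, Prestwich and Hnich (2014), using on the order of $\epsilon^{-1/2}$ pieces per component (see Takazawa, 2023). Dey, Mehrotra and Subramanyam (2025) use piecewise linear approximations for mixture chance constraints.

Smaller formulations are known for functions with special structure. Fawzi, Saunderson and Parrilo (2019) approximate operator monotone functions on a fixed interval with $O(\log(1/\epsilon))$ cones. For the logarithm they reach $O(\sqrt{\log(1/\epsilon)})$ by using its functional equation; see also Ye and Xie (2021). Scheiderer (2021) proves that every closed convex semialgebraic set in the plane is second-order cone representable, a result about the dimension of the cones and not their number. We are not aware of an earlier sublogarithmic bound for the mixture CVaR, or of a lower bound.

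Our contributions are as follows.
\begin{enumerate}
\item We improve the factor $m$ to $1+\epsilon$ by adding $O(m\sqrt{\log(1/(\alpha\epsilon))})$ three-dimensional cones to the $m$ cones of Kocuk and Cornu\'ejols (Proposition~\ref{prop:main1}). An additive version holds for all $\alpha$ and all mixtures.
\item We show that approximating the components one at a time is not necessary. If their standard deviations and the differences of their means are on a common scale, then $O\big((m+\log^2(1/\epsilon))\log\log(1/\epsilon)\big)$ additional cones suffice (Proposition~\ref{prop:main2}).
\item We prove that $\Omega(m\log\log(1/\epsilon))$ cones are needed (Proposition~\ref{prop:main3}). Hence the second bound is optimal up to a constant when $m\ge\log^2(1/\epsilon)$, and the factor $1$ cannot be attained.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:circuits} develops our main tool, a convex exact penalty that converts arithmetic circuits into cone constraints. Section~\ref{sec:upper} contains the two approximations, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:conclusion} the limitations of the results.

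\section{CVaR of a Normal Mixture and Conic Formulations}\label{sec:model}

\subsection{The Risk Measure}

Let $r_M$ equal $r_{M,i}\sim\mathrm N(\mu^i,\Sigma^i)$ with probability $\rho_i>0$, where $\Sigma^i\succeq0$ and $i=1,\dots,m$. For a portfolio $x$, put
\[
\nu_i:={\mu^i}^Tx,\qquad \sigma_i:=\sqrt{x^T\Sigma^ix},\qquad \bar\sigma:=\sum_i\rho_i\sigma_i,\qquad F(x):=\CVaR_\alpha(r_M^Tx).
\]
The quantity $\bar\sigma$ is at most the standard deviation of $r_M^Tx$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. For $s\ge0$ define
\[
\Psi(s,a):=\E(a+sZ)_+,\qquad \psi(t):=\Psi(1,t)=t\Phi(t)+\phi(t).
\]
The function $\Psi$ is convex, positively homogeneous and nondecreasing in both arguments. Also $\psi'=\Phi$ and $\psi(t)=t+\psi(-t)$. The formula of Rockafellar and Uryasev (2002) reads
\begin{equation}\label{eq:RU}
F(x)=\min_{c\in\R}\Big\{c+\frac1\alpha\sum_{i=1}^m\rho_i\Psi(\sigma_i,-\nu_i-c)\Big\},
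\end{equation}
and the minimum is attained at $V:=\VaR_\alpha(r_M^Tx)$.

\begin{dfn}
A function $G$ is an \emph{$\epsilon$-approximation on $X\subseteq\R^n$} if $G\ge F$ on $\R^n$ and $G\le F+\epsilon\bar\sigma$ on $X$.
\end{dfn}

Since CVaR can be negative, a multiplicative guarantee needs a sign condition. We use
\begin{equation}\label{eq:sign}
m\ge2,\qquad \alpha<\min_i\rho_i,\qquad F_i(x):=\CVaR_{\alpha/\rho_i}(r_{M,i}^Tx)\ge0\quad\text{for all }i.
\end{equation}
This covers the setting of Kocuk and Cornu\'ejols (2017), whose proof of $F\le\sum_iF_i$ uses the stronger condition $\VaR_{\alpha/\rho_i}(r_{M,i}^Tx)\ge0$. For $m=2$, their conclusion $\max_iF_i\le F\le F_1+F_2$ itself forces $F_i\ge0$.

\begin{prop}\label{prop:relative}
If \eqref{eq:sign} holds at $x$, then $\bar\sigma\le e^5\alpha^{-2}F(x)$.
\end{prop}
\begin{proof}
Let $L_i:=-r_{M,i}^Tx$. Fix $i$ and some $j\ne i$. The number $V+(\rho_j/\alpha)\E(L_j-V)_+$ is at least $\max\{V,F_j\}\ge V_+$. As $\rho_i>\alpha$, formula \eqref{eq:RU} gives
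\[
F\ge V_++\E(L_i-V)_+\ge\E(L_i)_+=\Psi(\sigma_i,-\nu_i).
\]
Write $F_i=-\nu_i+z\sigma_i$, where $z$ is the mean of $Z$ conditional on its upper tail of probability $\alpha/\rho_i$. Jensen's inequality on this tail gives $e^{z^2}\le(\rho_i/\alpha)\E e^{zZ}$, so $e^{-z^2}\ge\alpha^2$. Since $-\nu_i\ge-z\sigma_i$,
\[
F\ge\sigma_i\psi(-z)\ge\sigma_i\int_1^2\phi(z+u)\,du\ge\sigma_i\phi(z+2)\ge\sigma_ie^{-z^2-5}\ge e^{-5}\alpha^2\sigma_i.
\]
Averaging over $i$ completes the proof.
\end{proof}

\subsection{The Size of a Formulation}

\begin{dfn}
A set has \emph{size} at most $k$ if it is a projection of a set defined by linear equations and at most $k$ further constraints, each a linear inequality or a three-dimensional second-order cone constraint. A function $f$ has size at most $k$ if $f(y)=\inf\{w:(y,w)\in S\}$ for such a set $S$, with $f=+\infty$ outside its stated domain. A function $G$ of the portfolio has \emph{overhead} at most $k$ if
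\[
G(x)=\inf\{g(\nu_1,\dots,\nu_m,s):\ s_i\ge\sigma_i,\ i=1,\dots,m\}
\]
for some function $g$ of size at most $k$.
\end{dfn}

Thus $\sum_iF_i$ has overhead zero. We use the standard rules in Ben-Tal and Nemirovski (2001). Sizes add under nonnegative combinations, and they do not grow under affine substitution or partial minimization. A convex quadratic in $p$ variables and a $p$-dimensional second-order cone have size $O(p)$. A $2\times2$ linear matrix inequality has size one, and each even power $t^{2j}$ has finite size. The next three rules are also standard.

\begin{prop}\label{prop:rules}
\emph{(a)} Let $f$ have size $k$ and be bounded on its compact domain. Its perspective $\hat f(\lambda,y):=\lambda f(y/\lambda)$, $\lambda>0$, extended by $\hat f(0,0):=0$, has size at most $k+1$.

\emph{(b)} Let $f$ be convex on an interval that is a finite union of compact intervals $J_j$. Suppose that $f\le f_j\le f+\delta$ on $J_j$, where $f_j$ has domain $J_j$ and size $k_j$. Then some $\tilde f$ of size at most $\sum_j(k_j+1)$ satisfies $f\le\tilde f\le f+\delta$ on the whole interval.

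\emph{(c)} A nonempty set of size $k$ has a strictly feasible description of size at most $k$. Its support function has size at most $k$.
\end{prop}
\begin{proof}
(a) Multiply all constant terms by $\lambda\ge0$. A solution with $\lambda=0$ is a recession direction of the original system, so it has $y=0$ and $w\ge0$.

(b) Take $\tilde f(t):=\inf\{\sum_j\hat f_j(\lambda_j,t_j):\sum_j\lambda_j=1,\ \sum_jt_j=t\}$. The lower bound is Jensen's inequality. For the upper bound, set one $\lambda_j$ to $1$.

(c) Take a relative interior point of the lifted feasible set. If a constraint is not strict there, its slack lies in one proper face of the cone for all feasible points. This face is $\{0\}$ or a ray. Replace the constraint by equations and at most one inequality, which is strict at the chosen point. The second claim now follows from strong conic duality.
\end{proof}

\section{From Arithmetic Circuits to Second-Order Cones}\label{sec:circuits}

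\subsection{A Convex Exact Penalty}

A short computation of a convex function does not directly give a small formulation, because the intermediate steps need not be convex. We show that a sufficiently large quadratic term removes this obstacle. A \emph{form} is an affine function $\ell(u)=a_0+\sum_la_lu_l$, and its \emph{norm} is $\|\ell\|:=\sum_{l\ge1}|a_l|$.

\begin{dfn}
A \emph{circuit} on a compact box $Y\subset\R^p$ has inputs $(u_1,\dots,u_p)=y$, gates $u_j=\ell_j(u_1,\dots,u_{j-1})^2$ for $p<j\le p+k$, and outputs $o_1,\dots,o_r$. Here $\ell_j=a_{j0}+\sum_la_{jl}u_l$ and the $o_q$ are forms. We write $u^*(y)$ for the resulting vector and require $|\ell_j(u^*(y))|\le1$ on $Y$.

The \emph{sensitivity} $h_i$ to input $i$ is $1$ for $u_i$ and $0$ for the other inputs. It is extended by
\[
h_i\Big(a_0+\sum_la_lu_l\Big):=\sum_l|a_l|h_i(u_l),\qquad h_i(u_j):=A_jh_i(\ell_j),\qquad A_j:=7(1+\|\ell_j\|).
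\]
The \emph{gain} of the circuit is $\max_i\sum_qh_i(o_q)$.
\end{dfn}

Two forms with values in $[-1,1]$ can be multiplied with two gates, since $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. We also need one explicit case of the theorem of Scheiderer (2021), which we prove by the usual moment argument.

\begin{prop}\label{prop:quartic}
The function $\varphi(\ell):=6\ell^2-\ell^4$ on $[-1,1]$ has size at most $5$.
\end{prop}
\begin{proof}
Let $|\ell|\le1$. Consider linear functionals $\mathcal E$ on polynomials in $z$ of degree at most four such that $\mathcal E1=1$, $\mathcal Ez=\ell$, and
\[
\mathcal E[g(z)(a+bz)^2]\ge0\quad\text{for all }a,b\in\R,\ g\in\{1+z,\ 1-z,\ 1-z^2\}.
\]
These are three $2\times2$ linear matrix inequalities. We have
\[
\varphi(z)-\varphi(\ell)-\varphi'(\ell)(z-\ell)=(z-\ell)^2\big[(1-z^2)+(5-3\ell^2-2\ell z)\big].
\]
The last parenthesis is nonnegative at $z=\pm1$, so it is a nonnegative combination of $1+z$ and $1-z$. Hence $\mathcal E\varphi\ge\varphi(\ell)$. Evaluation at $\ell$ attains equality.
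\end{proof}

\begin{prop}\label{prop:circuit}
Consider a circuit with $p$ inputs, $k$ gates and gain at most $\Gamma$. There is a function $H(u)$ of size $O(p+k)$, whose domain projects onto $Y$, such that for all $y\in Y$ and $\theta\in[-1,1]^r$,
\[
\min_{u:\ (u_1,\dots,u_p)=y}\Big\{H(u)+\sum_q\theta_qo_q(u)\Big\}=\Gamma\|y\|_2^2+\sum_q\theta_qo_q(u^*(y)).
\]
\end{prop}
\begin{proof}
The index $j$ runs over gates and $l$ over all variables. Let $b_l$ be the sum of the absolute values of the coefficients of $u_l$ in the outputs. Define weights by the backward recursion
\begin{equation}\label{eq:gamma}
\gamma_l:=b_l+\sum_{j>l}\gamma_jA_j|a_{jl}|.
\end{equation}
This is the transpose of the recursion for $h_i$. Therefore $\gamma_i=\sum_qh_i(o_q)\le\Gamma$ for each input $i$. On the set $U:=\{u:\ y\in Y,\ \ell_j(u)^2\le u_j\le1\text{ for all }j\}$, let
\[
H(u):=\Gamma\|y\|_2^2+\sum_j\gamma_j(u_j-\ell_j^2)(1+u_j+\ell_j^2).
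\]

\emph{Size.} Expanding the products gives
\[
H=\Big[\Gamma\|y\|_2^2+\sum_j\gamma_ju_j^2-7\sum_j\gamma_j\ell_j^2\Big]+\sum_j\gamma_j\varphi(\ell_j)+\sum_j\gamma_ju_j.
\]
The bracket is a convex quadratic, because the Cauchy--Schwarz inequality and \eqref{eq:gamma} give
\[
7\sum_j\gamma_j\Big(\sum_la_{jl}u_l\Big)^2\le\sum_j\gamma_jA_j\sum_l|a_{jl}|u_l^2\le\sum_l\gamma_lu_l^2.
\]
Since $|\ell_j|\le1$ on $U$, Proposition~\ref{prop:quartic} shows that $H$ has size $O(p+k)$.

\emph{Exactness.} The point $u^*(y)$ lies in $U$ and attains the stated value. Take any $u\in U$ with inputs $y$. Put $v_j:=u_j-\ell_j(u)^2\ge0$ and $e_l:=|u_l-u_l^*(y)|$. Then $e_l=0$ for inputs, and $e_j\le v_j+2\sum_l|a_{jl}|e_l$ for gates. Consequently,
\[
H(u)-\Gamma\|y\|_2^2\ge\sum_j\gamma_jv_j\ge\sum_le_l\Big(\gamma_l-2\sum_j\gamma_j|a_{jl}|\Big)\ge\sum_lb_le_l\ge\sum_q|o_q(u)-o_q(u^*(y))|,
\]
and the claim follows.
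\end{proof}

\subsection{Polynomials and Analytic Functions}

We apply Proposition~\ref{prop:circuit} to a Chebyshev version of the evaluation scheme of Paterson and Stockmeyer (1973). Let $\|P\|_J$ denote the maximum of $|P|$ on $J$.

\begin{prop}\label{prop:poly}
There is an absolute constant $C_0$ with the following property. Let $P$ have degree at most $d$, where $d\ge2$, and let $J$ be a compact interval of length $|J|>0$. If $\beta|J|^2\ge d^{C_0}\|P\|_J$, then $\beta t^2+P(t)$ has size $O(\sqrt d)$ on $J$.
\end{prop}
\begin{proof}
By an affine change of variable, assume $J=[-1,1]$ and $P\ne0$. The coefficients of $P$ in the Chebyshev basis $T_0,\dots,T_d$ are at most $2\|P\|_J$ in absolute value. Let $g:=\lceil\sqrt{d+1}\rceil$. Repeated use of $T_{ag+b}=2T_{ag}T_b-T_{ag-b}$ writes each $T_j$ as a combination of products $T_{ag}T_b$, $0\le a,b<g$, with absolute coefficient sum at most $2g$. Hence
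\[
P=S\sum_{a<g}T_{ag}P_a,\qquad S:=4g(d+1)\|P\|_J,
\]
where each $P_a$ is a combination of $T_0,\dots,T_{g-1}$ with absolute coefficient sum at most $1$.

Compute $T_2,\dots,T_g$ from $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$. Compute $T_{ag}=T_a\circ T_g$ in the same way, and then the products $T_{ag}P_a$. All factors lie in $[-1,1]$. The circuit has $O(g)$ gates and depth $O(\log d)$, and each gate form has norm $O(1)$. Its gain is therefore $d^{O(1)}\|P\|_J$. Apply Proposition~\ref{prop:circuit} with $\Gamma=\beta$ and $\theta=1$.
\end{proof}

\begin{prop}\label{prop:analytic}
For each $\Lambda>0$ there is $\eta\in(0,1/2]$ with the following property. Let $f$ be entire and real on $\R$. Suppose that $|f|\le M$ on the disc $|z-t_1|\le R$, where $t_1\in\R$, and that $f''(t_1)\ge M/(\Lambda R^2)$. Let $f^{[d]}$ be the Taylor polynomial of degree $d\ge2$ at $t_1$. Then, on $|t-t_1|\le\eta R$, we have $|f-f^{[d]}|\le M2^{-d}$, and $f^{[d]}-\beta t^2$ has size $O(\sqrt d)$ for every $\beta\le f''(t_1)/4$.
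\end{prop}
\begin{proof}
By Cauchy's estimate, the Taylor term of degree $j$ is at most $M\eta^j$ on the interval. This gives the error bound. For $s\ge1$ with $2^s<d$, let $P_s$ collect the terms of $f^{[d]}$ with degree in $(2^s,2^{s+1}]$. Then $|P_s|\le2M\eta^{2^s+1}$. By Proposition~\ref{prop:poly}, $\beta_st^2+P_s$ has size $O(2^{s/2})$ for
\[
\beta_s:=2^{C_0(s+1)}\eta^{2^s-1}M/R^2.
\]
If $\eta$ is small in terms of $\Lambda$, then $\sum_s\beta_s\le f''(t_1)/4$. Thus $f^{[d]}-\beta t^2$ is the sum of these functions and a convex quadratic. The sizes add up to $O(\sqrt d)$.
\end{proof}

We note a consequence of Propositions~\ref{prop:analytic} and~\ref{prop:rules}(b). A fixed real entire function with $f''>0$ on a fixed compact interval has an over-approximation there with error $\delta$ and size $O(\sqrt{\log(1/\delta)})$.

\section{Approximating CVaR with Few Cones}\label{sec:upper}

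\subsection{Arbitrary Mixtures}

To obtain a bound independent of the data, we must approximate $\psi$ on the whole line. Its curvature decays too quickly for a direct use of Proposition~\ref{prop:analytic}, so we first separate the Gaussian factor. Let
\[
f_1(t):=\int_0^\infty ue^{-u^2/2}e^{-ut}\,du,\qquad f_2(t):=\int_0^\infty(3u-u^3)e^{-u^2/2}e^{-ut}\,du.
\]
Then $\psi(-t)=\int_0^\infty u\phi(u+t)\,du=\phi(t)f_1(t)$. Two integrations by parts give $t^2f_1=1-f_2$. Therefore
\begin{equation}\label{eq:factor}
\sqrt{2\pi}\,\psi(-t)=\mathcal K\Big(f_1(t),\frac{1-f_2(t)}2\Big),\qquad \mathcal K(a,b):=ae^{-b/a}.
\end{equation}
All constants in this subsection are absolute.

\begin{prop}\label{prop:laplace}
There is $t_0\ge1$ such that, for all large $T$ and $f\in\{f_1,f_2\}$, some $\tilde f$ of size $O(T)$ satisfies $f\le\tilde f\le f+O(e^{-T^2})$ on $[t_0,T]$.
\end{prop}
\begin{proof}
Write $f(t)=\int_0^\infty k(u)e^{-ut}du$, where $|k(u)|\le C\min\{u,e^{-u^2/4}\}$ and $k'(0)\ge1$. The function $f$ is entire. Dominated convergence gives $t^4f''(t)\to6k'(0)$, so $f''(t)\ge t^{-4}$ for $t\ge t_0$. Also $|f(z)|\le4C/t^2$ when $|z-t|\le t/2$. Hence Proposition~\ref{prop:analytic} applies at every $t\ge t_0$, with $R=t/2$ and one absolute $\eta$. Divide $[t_0,T]$ into $O(\log T)$ pieces whose endpoint ratios lie in $[1+\eta/4,1+\eta/2]$.

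Let $Q_d$ be the Taylor polynomial of $f$ of degree $d$ at $T$. For $t\in[0,T]$ and $\lambda\in[0,1]$, the inequality $e^\lambda-1\le2\lambda$ gives
\begin{align*}
|f(t)-Q_d(t)|&\le\int_0^\infty|k(u)|e^{-uT}\sum_{j>d}\frac{(uT)^j}{j!}\,du\\
&\le Ce^{-\lambda d}\int_0^\infty e^{-u^2/4+2\lambda Tu}\,du=O\big(e^{-\lambda d+4\lambda^2T^2}\big).
\end{align*}
Set $d:=\lceil T^{3/2}\rceil$ and $D:=\lceil5T^2\rceil$. Taking $\lambda=1/T$ and $\lambda=1$, respectively, we obtain
\[
|f-Q_d|=O(e^{-\sqrt T}),\qquad |f-Q_D|=O(e^{-T^2}).
\]

Let $\beta:=T^{-4}/8$. On each piece, with $f^{[d]}$ the Taylor polynomial at its left endpoint,
\[
Q_d-\beta t^2=\big[f^{[d]}-2\beta t^2\big]+\big[\beta t^2+Q_d-f^{[d]}\big].
\]
The first bracket has size $O(\sqrt d)$ by Proposition~\ref{prop:analytic}. So does the second, by Proposition~\ref{prop:poly}, because $|Q_d-f^{[d]}|=O(e^{-\sqrt T})$ and the piece has length at least $\eta/4$. The polynomial $Q_d-\beta t^2$ is thus convex on every piece, and hence on $[t_0,T]$. By Proposition~\ref{prop:rules}(b) with $\delta=0$, its size there is $O(\sqrt d\log T)=O(T)$.

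By Proposition~\ref{prop:poly} again, $\beta t^2+Q_D-Q_d$ has size $O(\sqrt D)=O(T)$ on $[t_0,T]$. Adding the two functions shows that $Q_D$ has size $O(T)$. Let $\tilde f$ be $Q_D$ plus its error bound.
\end{proof}

\begin{prop}\label{prop:Psi}
For each $\delta\in(0,1/2]$ there is $\tilde\Psi$ of size $O(\sqrt{\log(1/\delta)})$ such that $\Psi(s,a)\le\tilde\Psi(s,a)\le\Psi(s,a)+\delta s$ for all $s\ge0$ and $a\in\R$.
\end{prop}
\begin{proof}
Let $T$ be large. We first approximate the exponential by scaling and squaring. By the note after Proposition~\ref{prop:analytic}, $e^{-\theta}$ has an over-approximation $e_0$ on $[0,1]$ with error $e^{-2T^2}$ and size $O(T)$. Let $K\in[T^2,2T^2)$ be a power of two and put $e_1(\theta):=e_0(\theta/K)^K$. Then $e_1$ has size $O(T)$, and on $[0,T^2]$ it over-approximates $e^{-\theta}$ with error at most $(1+e^{-2T^2})^K-1\le e^{-T^2}$.

For $t\in[t_0,T]$, define
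\[
\chi(t):=\inf\{\hat e_1(a,b):\ a\ge\tilde f_1(t),\ 2b\le1-\tilde f_2(t)\},
\]
where $\hat e_1$ is the perspective of $e_1$ on $[0,T^2]$. This function has size $O(T)$. For $a>0$ and $b\ge0$ we have $0\le\partial_a\mathcal K\le1$ and $-1\le\partial_b\mathcal K\le0$. So \eqref{eq:factor} gives $\chi(t)\ge\sqrt{2\pi}\psi(-t)$.

For the reverse estimate, take $a=\tilde f_1(t)$ and $b=(1-\tilde f_2(t))/2$. The function $1-f_2=t^2f_1$ is positive and tends to $1$, so it is bounded away from zero on $[t_0,\infty)$. Hence $b\ge0$ for large $T$. Also $b/a\le t^2/2$ and $a=O(1)$. This choice is feasible and gives $\chi(t)\le\sqrt{2\pi}\psi(-t)+O(e^{-T^2})$.

We have now approximated $\psi$ on $[-T,-t_0]$. The identity $\psi(t)=t+\psi(-t)$ handles $[t_0,T]$, and the note after Proposition~\ref{prop:analytic} handles $[-t_0,t_0]$. Proposition~\ref{prop:rules}(b) yields $g$ of size $O(T)$ with $\psi\le g\le\psi+O(e^{-T^2})$ on $[-T,T]$. Let
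\[
\tilde\Psi(s,a):=\inf_{a'}\{\hat g(s,a')+(a-a')_+\}.
\]
Since $\Psi(s,a)\le\Psi(s,a')+(a-a')_+$, we have $\tilde\Psi\ge\Psi$. Now let $a'$ be the point of $[-Ts,Ts]$ nearest to $a$. Using $\Psi(s,a)\ge a_+$ when $a'\neq a$, we obtain
\[
\tilde\Psi(s,a)-\Psi(s,a)\le s\psi(-T)+O(se^{-T^2})=O(se^{-T^2/2}).
\]
Some $T=O(\sqrt{\log(1/\delta)})$ therefore suffices.
\end{proof}

We can now state the first main result.

\begin{prop}\label{prop:main1}
Let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. Every mixture of $m$ normals has an $\epsilon$-approximation $G$ on $\R^n$ with overhead
\[
O\Big(m\sqrt{\log(1/(\alpha\epsilon))}\Big),
\]
where the constant is absolute. Moreover, at every $x$ satisfying \eqref{eq:sign},
\[
\CVaR_\alpha(r_M^Tx)\le G(x)\le(1+\epsilon)\CVaR_\alpha(r_M^Tx).
\]
\end{prop}
\begin{proof}
Apply Proposition~\ref{prop:Psi} with $\delta:=e^{-5}\alpha^3\epsilon$, and let
\[
G(x):=\inf\Big\{c+\frac1\alpha\sum_i\rho_i\tilde\Psi(s_i,-\nu_i-c):\ c\in\R,\ s_i\ge\sigma_i\Big\}.
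\]
Monotonicity of $\Psi$ and \eqref{eq:RU} give $G\ge F$. The choice $c=V$, $s_i=\sigma_i$ gives $G\le F+e^{-5}\alpha^2\epsilon\bar\sigma$. The last claim follows from Proposition~\ref{prop:relative}.
\end{proof}

\subsection{Sharing Cones among Components}

\begin{dfn}
A portfolio is \emph{$\kappa$-balanced} if, with $\sigma:=\min_i\sigma_i$, we have $\sigma>0$, $\sigma_i\le\kappa\sigma$ and $|\nu_i-\nu_j|\le\kappa\sigma$ for all $i,j$.
\end{dfn}

If all $\Sigma^i$ are positive definite, then one value of $\kappa$ works for all $x\ne0$. For a Gaussian kernel density with bandwidth $h$, any $\kappa\ge1$ works for which the sample has diameter at most $\kappa h$, whatever the sample size.

A polynomial can be evaluated at many points with fewer multiplications than separate evaluations require (Borodin and Moenck, 1974). The circuit below is based on the transposed form of this algorithm (Bostan, Lecerf and Schost, 2003). To control the gain, we let the terms of degree about $K2^s$ enter the tree only at level $s$, where their small coefficients offset the growth of the sensitivities.

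\begin{prop}\label{prop:multi}
For all $\tau\in(0,1)$ and $\Gamma>0$ there is an integer $K\ge3$ with the following property. Let $g=2^S$ and $|c_j|\le\tau^j$. Then some circuit on $[-\tau,\tau]^g$ with $O(Kg(S+1))$ gates and gain at most $\Gamma$ has the outputs
\[
\sum_{K\le j<2Kg}c_jy_i^j,\qquad i=1,\dots,g.
\]
\end{prop}
\begin{proof}
Assume $K\ge2/(1-\tau)$. All implied constants in this proof are absolute. We work with polynomials in a formal variable $z$ whose coefficients are forms. The sensitivity of such a polynomial is the largest sensitivity of a coefficient.

\emph{Multiplication.} Let $P$ and $P'$ have at most $D$ coefficients each, with values in $[-M,M]$, where $M\ge\max\{D,2\}$. The real and imaginary parts of their values at the $2D$-th roots of unity are forms bounded by $M^2$. Divide them by $M^2$, multiply, and interpolate. This computes $PP'$ with $O(D)$ gates. The resulting forms involve only the new gates and have norm $M^{O(1)}$. If the forms in $P$ and $P'$ have norm at most $M'$, with $M'\ge2$, then
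\begin{equation}\label{eq:mult}
h_i(PP')\le(MM')^{O(1)}\big(h_i(P)+h_i(P')\big).
\end{equation}

\emph{The circuit.} Place the inputs at the leaves of a complete binary tree. Identify a node $v$ at level $s$ with its set of $|v|=2^s$ leaves, and define
\[
B_v:=\prod_{i\in v}(1-y_iz),\qquad N_v:=1/B_v\bmod z^{2K|v|}.
\]
At a leaf, these require the powers $y_i^j$ for $j<2K$. The rule $y^j=y^{\lfloor j/2\rfloor}y^{\lceil j/2\rceil}$ computes them with $O(K)$ gates and sensitivity $K^{O(1)}$. If $v$ has children $w$ and $w'$, one Newton step gives
\[
B_v=B_wB_{w'},\qquad \tilde N=N_wN_{w'}\bmod z^{K|v|},\qquad N_v=2\tilde N-(B_v\tilde N)\tilde N\bmod z^{2K|v|}.
\]

For a power series $f$, let $\Lambda_s(f):=\sum_{K2^s\le j<K2^{s+1}}c_j[z^j]f$, where $[z^j]f$ is the coefficient of $z^j$. For $w$ at level $s$, define
\[
R_{w,k}:=\tau^{-K|w|}\sum_{s'=s}^S\Lambda_{s'}(z^k/B_w)\quad(0\le k<|w|),\qquad R_w:=\sum_kR_{w,k}z^k.
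\]
If $w$ has sibling $w'$ and parent $v$, then $1/B_w=B_{w'}/B_v$, and so
\begin{equation}\label{eq:down}
R_{w,k}=\tau^{-K|w|}\Lambda_s(z^kN_w)+\tau^{K|w|}\sum_{l=0}^{|w|}\big([z^l]B_{w'}\big)R_{v,k+l}.
\end{equation}
At the root, the second term is absent. The sums over $l$ are coefficients of the product of $R_v$ with the reversal of $B_{w'}$. Thus each node costs $O(1)$ polynomial multiplications, and each level costs $O(Kg)$ gates. The required outputs are $\tau^KR_{\{i\},0}$.

\emph{The gain.} The absolute coefficient sums of $B_v$ and $1/B_v$ are at most $2^{|v|}$ and $(1-\tau)^{-|v|}$. Since $|c_j|\le\tau^j$, we also have $|R_{v,k}|\le(1-\tau)^{-|v|}$. Hence all lengths and coefficient values at level $s$ are $K^{O(2^s)}$. The norm of a form produced by a multiplication depends only on these bounds, so all norms at level $s$ are $K^{O(2^s)}$ too.

By \eqref{eq:mult}, passing from level $s-1$ to level $s$ multiplies the largest sensitivity of the polynomials $B$ and $N$ by at most $K^{O(2^s)}$. The exponents form a geometric series. Therefore $h_i(B_v)$ and $h_i(N_v)$ are at most $K^{O(|v|)}$, and they vanish unless $i\in v$.

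Fix $i$, and let $\zeta_s$ be the sum of $h_i(R_w)$ over the nodes at level $s$. By \eqref{eq:mult} and \eqref{eq:down}, there is an absolute constant $C$ such that, with $M:=K^C$,
\[
\zeta_s\le M^{2^s}\big(1+\tau^{K2^s}\zeta_{s+1}\big),\qquad \zeta_{S+1}=0.
\]
Choose $K$ so large that $2\tau^KK^{2C}\le\min\{1,\Gamma\}$. Downward induction gives $\zeta_s\le2M^{2^s}$. The gain is at most $2\tau^KM\le\Gamma$.
\end{proof}

Proposition~\ref{prop:circuit} needs curvature in every input, whereas $\Psi$ is linear along rays. We therefore apply the circuit to the dual variables, which are the tail probabilities of the components. This gives the second main result.

\begin{prop}\label{prop:main2}
Let $\alpha\in(0,1)$, $\kappa\ge1$ and $\epsilon\in(0,1/16]$. Every mixture of $m$ normals has an $\epsilon$-approximation on the set of $\kappa$-balanced portfolios with overhead
\[
O\Big(\big(m+\log^2(1/\epsilon)\big)\log\log(1/\epsilon)\Big),
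\]
where the constant depends only on $\alpha$ and $\kappa$. For equal weights, $\log^2(1/\epsilon)$ can be replaced by $\log(1/\epsilon)$.
\end{prop}
\begin{proof}
Let $T:=\kappa(1+|\Phi^{-1}(\alpha)|)$ and $\tau:=\sqrt{2\Phi(T)-1}$. For a balanced portfolio, $V$ lies between the smallest and the largest of the component values $-\nu_j-\sigma_j\Phi^{-1}(\alpha)$. Hence
\begin{equation}\label{eq:range}
|\nu_i+V|\le T\sigma_i\quad\text{for all }i.
\end{equation}

\emph{The dual function.} With $I(p):=\phi(\Phi^{-1}(p))$, we have $\Psi(s,a)=\max_p\{pa+sI(p)\}$ for $s>0$, attained at $p=\Phi(a/s)$. Put $W(y):=-I((1+\tau y)/2)$. Then
\begin{equation}\label{eq:dual}
\Psi(s,a)=\max_{|y|\le\tau}\Big\{\frac{1+\tau y}2\,a-sW(y)\Big\}\qquad\text{whenever }|a|\le Ts.
\end{equation}
The derivative of $-I$ is $Q:=\Phi^{-1}$, which satisfies $Q''=Q(Q')^2$. By induction, all derivatives of $Q$ are nonnegative on $[1/2,1)$. By Bernstein's theorem on absolutely monotone functions, $Q$ equals its Taylor series at $1/2$ on this interval. Since $I(p)=I(1-p)$ and $0\le I\le\phi(0)<1$, we obtain
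\[
W(y)=-\phi(0)+\sum_{j\ge2}c_jy^j,\qquad 0\le c_j\le\tau^j,\qquad \sum_jc_j\le1,
\]
with $c_2>0$ and $c_j=0$ for odd $j$.

Take $K$ from Proposition~\ref{prop:multi} for $\Gamma:=c_2/(2\kappa)$. Let $g$ be the least power of two with $\tau^{2Kg}\le\delta:=\alpha\epsilon/2$, so that $g=O(\log(1/\epsilon))$. Let $\tilde W$ consist of the terms of $W$ of degree below $2Kg$. Then $W-\delta\le\tilde W\le W$ on $[-\tau,\tau]$. Write
\[
\tilde W=c_2y^2+W_1+P,
\]
where $P$ collects the terms of degree at least $K$. The polynomial $W_1$ is a constant plus a nonnegative combination of even powers below $K$, so it has size $O(1)$.

\emph{One group.} Consider at most $g$ indices $i$. On the cone
\begin{equation}\label{eq:cone}
\lambda\le\omega_i\le2\kappa\lambda,\qquad |b_i|\le T\omega_i\qquad\text{for all }i,
\end{equation}
define
\[
\Theta(\lambda,\omega,b):=\sum_i\max_{|y_i|\le\tau}\Big\{\frac{1+\tau y_i}2\,b_i-\omega_i\tilde W(y_i)\Big\}.
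\]
By \eqref{eq:dual},
\begin{equation}\label{eq:group}
0\le\Theta-\sum_i\Psi(\omega_i,b_i)\le\delta\sum_i\omega_i.
\end{equation}
Let $H$ come from Proposition~\ref{prop:circuit}, applied to the circuit of Proposition~\ref{prop:multi}. Unused inputs are fixed at zero. For $\lambda>0$, the choice $\theta_i=\omega_i/(2\kappa\lambda)$ gives
\[
\sum_i\big(\lambda c_2y_i^2+\omega_iP(y_i)\big)=\min_{u:\ (u_1,\dots,u_g)=y}\Big\{2\kappa\lambda H(u)+\sum_i\omega_io_i(u)\Big\}.
\]
Thus $\Theta$ is the supremum of
\[
\sum_i\Big(\frac{1+\tau y_i}2\,b_i-(\omega_i-\lambda)c_2v_i-\omega_iv_i'-\omega_io_i(u)\Big)-2\kappa\lambda w
\]
subject to $v_i\ge y_i^2$, $v_i'\ge W_1(y_i)$ and $w\ge H(u)$. For $\lambda=0$ both sides vanish. The feasible set has size $O(g\log(2g))$ and does not depend on $(\lambda,\omega,b)$, while the objective is linear in $(\lambda,\omega,b)$. By Proposition~\ref{prop:rules}(c), $\Theta$ has size $O(g\log(2g))$.

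\emph{All components.} Call $i$ light if $\rho_i\le\alpha\epsilon/(2\kappa m)$. Divide the other components into $O(\log(m/\epsilon))$ classes, within which the weights differ by a factor of at most $2$. Divide each class into groups of $g$ components and at most one smaller group.

Put $a_i:=-\nu_i-c$. In \eqref{eq:RU}, replace the terms $\sum_i\rho_i\Psi(\sigma_i,a_i)$ of each group by $\Theta$, with $\omega_i=\rho_is_i$, $b_i=\rho_ia_i$ and a separate variable $\lambda$. For light $i$, replace $\Psi(\sigma_i,a_i)$ by $(a_i)_++s_i$. Let $G(x)$ be the infimum over $c$, the variables $\lambda$, and $s_i\ge\sigma_i$.

Since $a_+\le\Psi(s,a)\le a_++s$, inequality \eqref{eq:group} gives $G\ge F$. For a balanced portfolio, choose $c=V$, $s_i=\sigma_i$, and $\lambda=\min_i\omega_i$ within each group. Then \eqref{eq:cone} holds by \eqref{eq:range}. The groups contribute an error of at most $\delta\bar\sigma/\alpha=\epsilon\bar\sigma/2$. The light components contribute at most $\epsilon\min_i\sigma_i/2\le\epsilon\bar\sigma/2$.

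The overhead is $O\big((m+g\log(m/\epsilon))\log(2g)\big)$. The stated bound follows because $g\log m=O(g^2+m)$. For equal weights there is only one class.
\end{proof}

We note that Proposition~\ref{prop:relative} again turns this into a factor $1+\epsilon$ at balanced portfolios satisfying \eqref{eq:sign}.

\section{A Lower Bound on the Number of Cones}\label{sec:lower}

Our argument is an approximate version of the degree bound for gradients due to Strassen (1973) and Baur and Strassen (1983). Algebraic degree was used for exact semidefinite lifts by Fawzi and Safey El Din (2018). We show that few polynomials are linearly independent on the gradient graph of a small formulation, while many are independent near the gradient graph of $F$.

\subsection{Gradients of Small Formulations}

We use two published facts. B\'ezout's inequality (Heintz, 1983) states that the degrees of the irreducible components of the complex zero set of a polynomial system sum to at most the product of the degrees of the equations. A theorem of Chardin (1989), restated in Sombra (1997), concerns an irreducible variety $\mathcal V$ of dimension $p$. It states that the polynomials of degree at most $D\ge1$, restricted to $\mathcal V$, span a space of dimension at most $\deg(\mathcal V)\binom{D+p}p$.

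\begin{prop}\label{prop:degree}
Let $G$ have size at most $k$ and be finite on an open box $\Omega\subset\R^p$. There are differentiable convex functions $G_\eta$ on $\Omega$ that converge pointwise to $G$ as $\eta\downarrow0$ and have the following property. For each $D\ge1$, the functions $\xi\mapsto\pi(\xi,\nabla G_\eta(\xi))$, with $\pi$ a polynomial of degree at most $D$, span a space of dimension at most $24^k2^{p+1}\binom{D+p}p$.
\end{prop}
\begin{proof}
Take a strictly feasible description of $G$. Under its linear equations, the vector formed by $\xi$, the objective value $w$ and the slacks ranges over an affine space of dimension at most $p+1+3k$. This space projects onto $\R^p$, so we can give it coordinates $v=(\xi,u)$. The strictly feasible points form an open convex set that is dense in the feasible set. Its projection is open and convex, and hence contains $\Omega$.

Let $\Delta_j(v)$ be the slack of constraint $j$ if it is linear, and $s_0^2-s_1^2-s_2^2$ if it is a cone constraint with slack $(s_0,s_1,s_2)$. On the strictly feasible set, define
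\[
\mathcal B(v):=\|v\|_2^2-\sum_j\log\Delta_j(v),\qquad G_\eta(\xi):=\min_u\{w(\xi,u)+\eta\mathcal B(\xi,u)\}.
\]
The barrier $\mathcal B$ is strongly convex, bounded below, and tends to infinity at the boundary. The minimizer is therefore unique, and it is smooth in $\xi$ by the implicit function theorem. So $G_\eta$ is convex and differentiable. Since $\mathcal B$ is bounded below and strictly feasible points are dense in each fiber over $\Omega$, we have $G_\eta\to G$ pointwise.

The minimizer and $g=\nabla G_\eta(\xi)$, together with suitable multipliers $\lambda_j$, satisfy
\[
\lambda_j\Delta_j(v)=\eta\quad\text{for all }j,\qquad \nabla w+2\eta v-\sum_j\lambda_j\nabla\Delta_j(v)=(g,0).
\]
There are at most $k$ equations of degree at most three, and at most $p+1+3k$ of degree at most two. After eliminating $\lambda$ and $g$, the Jacobian in $u$ is $\eta\nabla^2_{uu}\mathcal B\succ0$. Near each of these real solutions, the complex solution set is thus a manifold of dimension $p$. Each of them lies on exactly one irreducible component, and this component is locally constant in $\xi$. As $\Omega$ is connected, they all lie on a single component $\mathcal V$ of dimension $p$. B\'ezout's inequality gives $\deg\mathcal V\le3^k2^{p+1+3k}$, and Chardin's bound completes the proof.
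\end{proof}

\subsection{Polynomials on the Graph of $\Phi$}

Estimates of the next type are known as transcendence measures; see Coman and Poletsky (2007). A crude one is enough here, and we prove it directly. Let $\mathcal P_d$ be the space of real polynomials of degree below $d$ in each of two variables. Let $\|P\|_1$ be the absolute coefficient sum of $P$.

\begin{prop}\label{prop:trans}
Let $J$ be a compact interval of positive length. For all large $d$ and all $P\in\mathcal P_d$,
\[
\max_{t\in J}|P(t,\Phi(t))|\ge e^{-d^{27}}\|P\|_1.
\]
\end{prop}
\begin{proof}
Assume $\|P\|_1=1$ and write $f(t):=P(t,\Phi(t))=\sum_bP_b(t)\Phi(t)^b$, keeping only the nonzero $P_b$. Put $R:=d^4$, $W:=\log(2d(R+2)^{2d})$ and $A_b(t):=\|P_b\|_1\Phi(t)^b$.

We first find an integer $t\in[-R,-1]$ at which one term dominates. Discard the at most $2d^2$ integers at distance less than $1$ from a complex root of some $P_b$. Also discard those with $|\log(A_b/A_{b'})|\le W$ for some $b\ne b'$. Since $(\log\Phi)'\ge1$ on $(-\infty,-1]$, each pair excludes at most $2W+1$ integers. In total $O(d^3\log d)<R$ integers are discarded. Let $t$ be one that remains.

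Every root $\zeta$ of $P_b$ satisfies $1+|\zeta|\le(R+2)|t-\zeta|$. Factoring $P_b$ gives
\[
(R+2)^{-d}\|P_b\|_1\le|P_b(t)|\le(R+2)^d\|P_b\|_1.
\]
By the choice of $W$, the term with the largest $A_b(t)$ is at least $2d$ times each other term in absolute value. Using $\Phi(-R)\ge e^{-R^2}$, we get
\[
|f(t)|\ge\frac{(R+2)^{-d}\Phi(-R)^d}{2d}\ge e^{-d^{10}}.
\]

We now transfer this bound to $J$. On $|z|=R^3$ we have $|\Phi(z)|\le e^{|z|^2}$, so $|f(z)|\le e^{2d^{25}}$. Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $D:=d^{26}$. Cauchy's estimate gives $|f-Q|\le\delta:=e^{2d^{25}}R^{-2D}$ on $|z|\le R$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|Q(t)|\le(8R/|J|)^D\|Q\|_J\le R^{3D/2}\|Q\|_J$. Hence
\[
e^{-d^{10}}\le R^{3D/2}(\|f\|_J+2\delta)\le R^{3D/2}\|f\|_J+e^{-d^{26}},
\]
which proves the claim for large $d$.
\end{proof}

\subsection{A Hard Mixture}

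Fix $\alpha\in(0,1/2]$. Put $t_\alpha:=\Phi^{-1}(\alpha)$ and $c_0:=1/2-t_\alpha$. Let $\mathbf 1$ be the vector of ones and $\mathbf e_i$ the $i$-th unit vector. For $m\ge3$, consider $n=m+1$ assets with
\[
\rho_i=1/m,\qquad \mu^i=-m\mathbf e_i,\qquad \Sigma^i=\mathbf 1\mathbf 1^T,\qquad X:=\{x\in\Delta_n:\ x_i\le1/m\text{ for }i\le m\}.
\]
Every portfolio in $X$ is $1$-balanced. For $m=2$ we use the same data, except that $\mu^2=-c_0\mathbf 1$ and $\Sigma^2=0$. The third main result concerns these mixtures.

\begin{prop}\label{prop:main3}
There are an absolute constant $c_1>0$ and a number $\epsilon_0(\alpha)>0$ such that, for all $m\ge2$ and $\epsilon\le\epsilon_0(\alpha)$, every function $G$ with $|G-F|\le\epsilon$ on $X$ has size at least
\[
c_1\,m\log\log(1/\epsilon).
\]
\end{prop}
\begin{proof}
Let $G$ have size $k$. Put $q:=\lceil m/2\rceil$ and $d:=\lfloor(\log(1/\epsilon))^{1/29}\rfloor$. We take $\epsilon$ small in terms of $\alpha$ only.

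\emph{Restriction.} Use the coordinates $\xi_i:=mx_i-c_0$. For $m\ge3$, impose $\xi_{q+1}=\dots=\xi_m$ and set $p:=q+1$. For $m=2$, impose $x_2=0$ and set $p:=1$. In both cases $q\le p\le3q/2$, and $F$ and $G$ become functions on $\Omega:=(t_\alpha-1/2,t_\alpha+1/2)^p$.

Let $F^0\ge F$ be the objective of \eqref{eq:RU} at $c=c_0$. It equals $(\alpha m)^{-1}\sum_{i\le q}\psi(\xi_i)$ plus a term that does not depend on $\xi_1,\dots,\xi_q$. There is a compact interval $J\subseteq[t_\alpha-1/4,t_\alpha+1/4]$ around $t_\alpha$, depending only on $\alpha$, such that every point of $J^q$ extends to a point of $\Omega$ with $F=F^0$. Indeed, for $m\ge3$ the optimality condition for $c_0$ is $\sum_{i\le m}\Phi(\xi_i)=\alpha m$. As $q\le2(m-q)$, this can be solved for $\xi_{q+1}$ when $J$ is short. For $m=2$ the condition is $\Phi(\xi_1)\le2\alpha\le\Phi(\xi_1)+1$, which holds near $t_\alpha$.

\emph{Interpolation in one coordinate.} Let $M:=d^2$. By Proposition~\ref{prop:trans}, the $M$ functions $t^j\Phi(t)^l$, $0\le j,l<d$, are independent on $J$. Choose nodes $t_1,\dots,t_M\in J$ that maximize the absolute value of their interpolation determinant. Let $\ell_1,\dots,\ell_M\in\mathcal P_d$ be the Lagrange basis for the points $(t_b,\Phi(t_b))$. Uniqueness of interpolation gives the polynomial identity $\sum_a\ell_a=1$. Cramer's rule gives $|\ell_a(t,\Phi(t))|\le1$ on $J$, so $\|\ell_a\|_1\le e^{d^{27}}$.

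For $0\le l<d$ we have $|(\Phi+\delta)^l-\Phi^l|\le e^{d|\delta|}-1$. Also $N(e^x-1)\le e^{Nx}-1$ for $N\ge1$ and $x\ge0$. With $L:=e^{d^{28}}$, it follows that for every $b$ and every real $\delta$,
\begin{equation}\label{eq:lagrange}
\sum_a\big|\ell_a(t_b,\Phi(t_b)+\delta)-1_{\{a=b\}}\big|\le e^{L|\delta|}-1.
\end{equation}

\emph{Test points.} For $b\in\{1,\dots,M\}^q$, let $\xi^b\in\Omega$ extend $(t_{b_1},\dots,t_{b_q})$ with $F(\xi^b)=F^0(\xi^b)$. Put $h:=\sqrt\epsilon$, and let $\zeta$ range over sign vectors in the first $q$ coordinates. Take $G_\eta$ from Proposition~\ref{prop:degree} with $|G_\eta-F|\le2\epsilon$ at the finitely many points $\xi^b$ and $\xi^b+h\zeta$. Define
\[
g_i^b:=\alpha m\,\partial_iG_\eta(\xi^b),\qquad \delta_i^b:=g_i^b-\Phi(t_{b_i}),\qquad i\le q.
\]
Convexity of $G_\eta$ and the bound $\psi''\le1$ give
\[
h\sum_i\zeta_ig_i^b\le\alpha m\big(F^0(\xi^b+h\zeta)-F^0(\xi^b)+4\epsilon\big)\le h\sum_i\zeta_i\Phi(t_{b_i})+qh^2+4\alpha m\epsilon.
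\]
Since $\alpha m\le q$ and $\zeta$ is arbitrary,
\begin{equation}\label{eq:gradient}
\sum_i|\delta_i^b|\le5q\sqrt\epsilon.
\end{equation}

\emph{Many independent polynomials.} Inequality \eqref{eq:gradient} controls only the average error, so we use a code to tolerate a few bad coordinates. For $a\in\{1,\dots,M\}^q$, let $\pi_a:=\prod_{i\le q}\ell_{a_i}(\xi_i,g_i)$, and write $\pi_a(b)$ for its value at $(\xi^b,g^b)$. These polynomials have degree at most $2dq$ and sum to $1$. Let $\operatorname{dist}$ be the Hamming distance. By \eqref{eq:lagrange} and \eqref{eq:gradient},
\[
\sum_ae^{32\operatorname{dist}(a,b)}|\pi_a(b)|\le\prod_i\Big(1+e^{32}\big(e^{L|\delta_i^b|}-1\big)\Big)\le\exp\big(5e^{32}Lq\sqrt\epsilon\big)\le e^q.
\]
The last step holds because $L\sqrt\epsilon\to0$ as $\epsilon\to0$. Consequently,
\begin{equation}\label{eq:far}
\sum_{a:\ \operatorname{dist}(a,b)>q/16}|\pi_a(b)|\le e^{-q}<\frac12.
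\end{equation}

Choose a maximal set $\mathcal C\subseteq\{1,\dots,M\}^q$ with pairwise distances above $q/8$. A ball of radius $q/8$ has at most $2^qM^{q/8}$ elements, so $|\mathcal C|\ge2^{-q}d^{7q/4}$. For $a\in\mathcal C$, let $\Pi_a$ be the sum of the $\pi_{a'}$ over the ball of radius $q/16$ around $a$. These balls are disjoint. By \eqref{eq:far}, each column of the matrix $(\Pi_a(b))_{a,b\in\mathcal C}$ has diagonal entry above $1/2$ and off-diagonal absolute sum below $1/2$. The matrix is therefore nonsingular.

Proposition~\ref{prop:degree} with $D=2dq$ now gives
\[
2^{-q}d^{7q/4}\le24^k2^{p+1}\binom{2dq+p}p\le24^k2^{p+1}(9d)^p.
\]
As $p\le3q/2$, we conclude that $k\log24\ge(q/4)\log d-O(q)$, with an absolute constant. The result follows from the definitions of $q$ and $d$.
\end{proof}

We note three consequences. First, $\bar\sigma\le1$ on $X$, and each constraint $s_i\ge\sigma_i$ has size at most two. So the bound also applies to the overhead of $\epsilon$-approximations. Together with Proposition~\ref{prop:main2}, this shows that for fixed $\alpha\le1/2$ and $\kappa\ge1$ the worst-case optimal overhead on $\kappa$-balanced portfolios is
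\[
\Theta\big(m\log\log(1/\epsilon)\big)
\]
for all small $\epsilon$ and all $m\ge\log^2(1/\epsilon)$. For equal weights, $m\ge\log(1/\epsilon)$ is enough.

Second, $F$ is positive on $X$ and bounded there in terms of $\alpha$ alone. The lower bound therefore holds for the factor $1+\epsilon$ as well. When $\alpha<1/m$, these mixtures satisfy \eqref{eq:sign} on $X$.

Third, letting $\epsilon\to0$ shows that the mixture CVaR has no exact second-order cone representation in general.

\section{Conclusion}\label{sec:conclusion}

We reduced the approximation factor for the CVaR of a normal mixture from $m$ to $1+\epsilon$, using a sublogarithmic number of additional cones per component. For balanced portfolios and many components, we determined the optimal number of additional cones up to a constant factor.

The results have three limitations. For fixed $m$ and $\alpha$, a gap remains between $\log\log(1/\epsilon)$ and $\sqrt{\log(1/\epsilon)}$. Our measure counts cones and inequalities, while the linear maps may be dense and the constants are large, so we make no claim about solver time. Finally, unlike the approximation of Kocuk and Cornu\'ejols, ours are not affine in the means, and they do not yield a linear Black--Litterman equilibrium equation.

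\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arabac{\i}, P., and Kocuk, B. (2022). Robust portfolio optimization models when stock returns are a mixture of normals. \emph{INFORMS International Conference on Service Science (ICSS 2020)}.
\item Baur, W., and Strassen, V. (1983). The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22.
\item Ben-Tal, A., and Nemirovski, A. (2001). \emph{Lectures on Modern Convex Optimization}. SIAM.
\item Borodin, A., and Moenck, R. (1974). Fast modular transforms. \emph{Journal of Computer and System Sciences}, 8.
\item Bostan, A., Lecerf, G., and Schost, \'E. (2003). Tellegen's principle into practice. \emph{Proceedings of ISSAC}.
\item Chardin, M. (1989). Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 117.
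\item Coman, D., and Poletsky, E. A. (2007). Transcendence measures and algebraic growth of entire functions. \emph{Inventiones Mathematicae}, 170.
\item Dey, S., Mehrotra, S., and Subramanyam, A. (2025). On solving chance-constrained models with Gaussian mixture distribution. arXiv:2511.16960.
\item Fawzi, H., and Safey El Din, M. (2018). A lower bound on the positive semidefinite rank of convex bodies. \emph{SIAM Journal on Applied Algebra and Geometry}, 2.
\item Fawzi, H., Saunderson, J., and Parrilo, P. A. (2019). Semidefinite approximations of the matrix logarithm. \emph{Foundations of Computational Mathematics}, 19. arXiv:1705.00812.
\item Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24.
\item Hu, Z., Li, J., Zhu, S., and Zhang, W. (2026). Portfolio risk measurement and optimization based on Gaussian mixture models. arXiv:2612.14586.
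\item Kocuk, B., and Cornu\'ejols, G. (2017). Incorporating Black-Litterman views in portfolio construction when stock returns are a mixture of normals. arXiv:1706.03287.
\item Luxenberg, E., and Boyd, S. (2022). Portfolio construction with Gaussian mixture returns and exponential utility via convex optimization. arXiv:2205.04563.
\item Paterson, M. S., and Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM Journal on Computing}, 2.
\item Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26.
\item Rossi, R., Tarim, S. A., Prestwich, S., and Hnich, B. (2014). Piecewise linear lower and upper bounds for the standard normal first order loss function. \emph{Applied Mathematics and Computation}, 231. arXiv:1307.1708.
\item Scheiderer, C. (2021). Second-order cone representation for convex sets in the plane. \emph{SIAM Journal on Applied Algebra and Geometry}, 5. arXiv:2004.04196.
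\item Sombra, M. (1997). Bounds for the Hilbert function of polynomial ideals and for the degrees in the Nullstellensatz. \emph{Journal of Pure and Applied Algebra}, 117--118. arXiv:alg-geom/9610006.
\item Strassen, V. (1973). Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numerische Mathematik}, 20.
\item Takazawa, Y. (2023). Precomputable trade-off between error and breakpoints in piecewise linearization for first-order loss functions. arXiv:2309.10666.
\item Ye, Q., and Xie, W. (2021). Second-order conic and polyhedral approximations of the exponential cone: Application to mixed-integer exponential conic programs. arXiv:2106.09123.
\end{list}}

\end{document}
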